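# An Approximation Scheme for Gaussian Process Sensor Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing $k$ of $n$ sites at which to observe a Gaussian process. The greedy rule attains a fraction $1-1/e$ of the optimal information gain, and for arbitrary covariance matrices there is no polynomial-time approximation scheme unless P = NP. We show that such a scheme does exist for spatial processes. For every Matérn kernel in fixed dimension $p$, exchanging up to $\varepsilon^{-O(p)}$ sensors at a time attains a fraction $1-\varepsilon$ of the optimum, uniformly over the sites, the length scale and the noise levels. The same algorithm approximates the largest $k\times k$ principal minor within a factor $e^{\varepsilon k}$, even without noise. When the noise is bounded away from zero, it also removes the factor $1-1/e$ from the guarantee of Krause, Singh and Guestrin for their mutual information criterion, and the scheme for information gain extends to every stationary kernel with a spectral density.

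## I. Introduction

Selecting the most informative observations of a Gaussian process is a basic task in spatial statistics [1], sensor networks [2] and Bayesian optimization [3]. The usual criteria are log-determinants of principal submatrices of a covariance matrix, so the same problem arises as MAP inference for determinantal point processes [4]. Exact optimization is NP-hard [5].

The available algorithms fall into three groups: (1) greedy and pivoting methods [2], [7]–[9], where submodularity gives the factor $1-1/e$ for the information gain [3], [6]; (2) rounding of convex relaxations [10], [11], which gives Nikolov's factor $e^{k+o(k)}$ for the largest principal minor; (3) exchange methods [12], which are nearly optimal when $k$ is much larger than the rank of the model [13], and otherwise guarantee a factor $k^{O(k)}$ [14]. When the covariance or its inverse is tridiagonal, as for a noiseless Markov process on a line, dynamic programming is exact [15].

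For general matrices these losses cannot be removed. The largest minor is NP-hard to approximate within $c^k$ for some $c>1$ [16], and Ohsaka ruled out an approximation scheme for the information gain [17]. However, these reductions use arbitrary Gram matrices, and a recent hardness result for coverage objectives similarly uses non-stationary kernels [18]. In applications the sites lie in two or three dimensions and the kernel is usually Matérn or squared exponential. To our knowledge, it has remained open whether this case admits an approximation scheme.

In this paper we answer the question affirmatively. Our results include (1) a bound of $\varepsilon k$ on the entropy gap of a bounded exchange algorithm for Matérn kernels, with no assumption on the spacing of the sites, the length scale or the noise; (2) a polynomial-time approximation scheme for the information gain, with the same uniformity; (3) a bound of $\varepsilon k$ on the gap in the mutual information criterion of [2], at bounded signal-to-noise ratio; (4) an approximation scheme for all stationary kernels with a spectral density, again at bounded signal-to-noise ratio; (5) a proof that the running time cannot be polynomial in $1/\varepsilon$ unless P = NP.

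The analysis of local search through separators is due to Mustafa and Ray [19] and to Chan and Har-Peled [20]. In their problems separated groups do not interact. Here all sensors interact, and a single interaction can carry unbounded information as the noise vanishes. The weakness of most long-range interactions is known as the screening effect [21], and it underlies the compression of Green's matrices [22], [23]. We prove a version of it that holds for arbitrary sites and under arbitrary conditioning. We then use local optimality itself to control the few strong interactions.

We use the following notation. Let $[n]=\{1,\dots,n\}$, and let $\bar S$ and $S\triangle T$ denote complement and symmetric difference. The submatrix of $M$ with rows $S$ and columns $T$ is $M_{ST}$, with $M_S=M_{SS}$ and $\det M_\emptyset=1$. The spectral, Frobenius and nuclear norms are $\|M\|$, $\|M\|_F$ and $\|M\|_*$. We write $\|a\|_M^2=a^\top Ma$ and $[X,M]=XM-MX$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the dimension $p$ and the smoothness $\nu$.

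## II. Problem setup

Let $Z$ be a stationary Gaussian process on $\mathbb R^p$ with zero mean and unit variance. We are given sites $x_1,\dots,x_n$, not necessarily distinct, and may observe
$$y_i=Z(x_i)+w_i,\qquad w_i\sim\mathcal N(0,\sigma_i^2),$$
with independent noise. Let $K$ be the covariance matrix of $(Z(x_i))_i$. The kernel has *spectral density* $\psi$ if
$$K_{ij}=\int_{\mathbb R^p}e^{\mathrm i\omega\cdot(x_i-x_j)}\psi(\omega)\,d\omega .$$
It is *Matérn* with smoothness $\nu>0$ and inverse length scale $\kappa>0$ if $\psi(\omega)\propto(\kappa^2+\|\omega\|^2)^{-\nu-p/2}$.

Consider a positive definite matrix
$$\Sigma=QKQ+E,\tag{1}$$
where $Q$ is positive diagonal and $E$ is nonnegative diagonal. The goal is to maximize
$$f(S)=\ln\det\Sigma_S$$
over sets of size $k$. This covers three problems.

- With $Q=I$ and $E=\mathrm{diag}(\sigma_i^2)$, $f(S)/2$ is the entropy of $y_S$ up to a constant.
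- With $E=0$, we obtain MAP inference for a determinantal point process with item qualities $Q$.
- With $Q=\mathrm{diag}(1/\sigma_i)$ and $E=I$, $f(S)/2=\mathbb I[Z;y_S]$ is the *information gain*.

For the last choice of $\Sigma$ we also consider the criterion of [2],
$$g(S)=f(S)+f(\bar S)-f([n])=2\,\mathbb I[y_S;y_{\bar S}].$$
For this criterion the sensors may be restricted to a prescribed subset of the sites.

> **Algorithm 1: Bounded exchange**
>
> **Require:** objective $f$ (or $g$), budget $k$, exchange size $t$, tolerance $\zeta$
> 1. build a set $L$ of size $k$ greedily
> 2. **while** some feasible $k$-set $L'$ has $|L'\setminus L|\le t$ and $f(L')>f(L)+\zeta$ **do**
> 3. $\quad L\leftarrow L'$
> 4. **return** $L$

We call a $k$-set *$(t,\zeta)$-stable* if it admits no such exchange. Throughout, $t\ge2$, $0\le\zeta<1$, $0<\varepsilon<1$, and $O$ denotes an optimal $k$-set. Running times count arithmetic operations on the entries of $\Sigma$. One pass through step 2 takes $n^{O(t)}$ operations.

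## III. Performance bounds

We bound the gap between $O$ and an arbitrary stable set. All geometric decompositions occur in the analysis, so the algorithm needs only the matrix $\Sigma$. Proofs are in Appendix C.

### A. Entropy and principal minors

The first theorem shows that the gap per sensor decays polynomially in the exchange size.

**Theorem 1.** *Let $K$ be Matérn, let $\Sigma$ be any positive definite matrix of the form (1), and let $\alpha=1/(3p+2)$. If $L$ is $(t,\zeta)$-stable for $f$, then*
$$f(O)-f(L)\le\zeta+C\,k\,t^{-\alpha}\ln t .$$

The proof writes the effect of every exchange as a principal minor of one nonsymmetric matrix $N$. Stability bounds the entries of $N$. Adding a small multiple of the identity then makes its principal submatrices polynomially well conditioned, however singular $\Sigma$ is. Each strong interaction therefore costs only a logarithm, and the exchange from $L$ to $O$ can be halved repeatedly at small total cost.

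**Corollary 1.** *With $t=O(\varepsilon^{-(3p+3)})$ and $\zeta=\varepsilon/2$, Algorithm 1 stops after $O(k\ln k/\varepsilon)$ exchanges, and*
$$\det\Sigma_L\ge e^{-\varepsilon k}\max_{|S|=k}\det\Sigma_S .$$

**Remark 1.** The constants do not depend on the sites, $\kappa$, $Q$ or $E$. Running the algorithm for every $k$ gives a factor $e^{\varepsilon n}$ for unconstrained MAP inference. For general matrices and small $\varepsilon$, both guarantees are NP-hard to achieve [16], [17].

### B. Information gain

An additive error $\varepsilon k$ is not enough when $f(O)$ is much smaller than $k$. In that regime single exchanges already suffice, and combining the two cases gives a multiplicative guarantee.

**Theorem 2.** *Let $K$ be Matérn, and let $f/2$ be the information gain for arbitrary noise variances $\sigma_i^2>0$. Put $f_1=\max_i f(\{i\})$. With $t=O(\varepsilon^{-(6p+5)})$ and $\zeta=\varepsilon\min\{1,f_1\}/(8k)$, Algorithm 1 stops after $O(k^2\ln(2k)/\varepsilon)$ exchanges, and*
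$$f(L)\ge(1-\varepsilon)f(O).$$

**Remark 2.** Listing each site $k$ times allows repeated measurements. Hence the maximum information gain $\gamma_k$ of [3] can be computed on a finite domain to any fixed relative accuracy in polynomial time.

### C. Mutual information

The criterion $g$ is not monotone. The greedy guarantee in [2] has the form $(1-1/e)(g(O)-\varepsilon k)$ and requires a sufficiently fine discretization of the domain. The next theorem gives $g(O)-\varepsilon k$ for every set of sites.

**Theorem 3.** *Let $K$ be Matérn and $\sigma_i^2\ge1/\lambda$ for all $i$. If $L$ is $(t,\zeta)$-stable for $g$, then*
$$g(O)-g(L)\le k\zeta+C\,k\,t^{-\alpha}\ln\big(t(1+\lambda)\big).$$
*Algorithm 1 makes at most $k\ln(1+\lambda)/\zeta$ exchanges.*

### D. General stationary kernels

If the exchange size may depend on the signal-to-noise ratio, the Matérn assumption can be dropped. The following theorem includes the squared exponential and rational quadratic kernels.

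**Theorem 4.** *Fix a kernel on $\mathbb R^p$ with a spectral density, a number $\lambda>0$, and $\varepsilon$. There is an integer $t$ with the following property. For all sites, all $k$, and all noise variances $\sigma_i^2\ge1/\lambda$, every set $L$ that is $(t,\zeta)$-stable for the information gain satisfies*
$$f(O)-f(L)\le k\zeta+\varepsilon^2k/8 .$$
*With $\zeta$ as in Theorem 2, Algorithm 1 obeys the same bound on the number of exchanges and returns $f(L)\ge(1-\varepsilon)f(O)$.*

Since the sites are arbitrary, $t$ does not depend on the length scale.

### E. Dependence on the accuracy

The schemes above cannot be made fully polynomial.

**Theorem 5.** *Fix $\nu>0$, and let $p=2$ and $\sigma_i=1$. Unless P = NP, no algorithm attains a fraction $1-\varepsilon$ of the optimal information gain for Matérn kernels in a number of bit operations polynomial in the input size and $1/\varepsilon$.*

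## IV. Numerical example

The greedy rule can have an entropy gap linear in $k$, even on a line. Take noiseless observations at the sites $0,1,\dots,12M$, where $M$ is a power of two. Let $K_{ij}=0.9^{|i-j|/2}$, which is Matérn with $\nu=1/2$, and let $k=3M+1$. By the Markov property, $f(S)=\sum_d\ln(1-0.9^d)$, summed over the gaps $d$ between consecutive sensors.

With ties broken to the left, greedy takes the two endpoints and then repeatedly bisects a longest gap. It ends with $2M$ gaps of length 3 and $M$ gaps of length 6, so $f\approx-3.369M$. Equal gaps of length 4 give $f\approx-3.202M$. Greedy thus loses about $0.056$ per sensor, whereas Theorem 1 makes the loss per sensor arbitrarily small.

Without geometry, stability alone is not enough. Let $h_1,\dots,h_k$ be the columns of a $\pm1$ Hadamard matrix. Let $\Sigma$ be the identity plus the Gram matrix of the $2k$ vectors $\sqrt k\,e_i$ and $\sqrt k\,h_j/(2t)$, and let $L$ consist of the first $k$. By Lemma 1 below, exchanging $u\le t$ elements multiplies the determinant by at most
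$$\Big(\frac{1+k/(4t^2)}{1+k}+\frac14\Big)^u\le1 .$$
So $L$ is $(t,0)$-stable. Its value is $k\ln(1+k)$, while $\bar L$ has value $k\ln(1+k^2/(4t^2))$. The ratio tends to $1/2$ as $k\to\infty$.

## V. Discussion

The proof of Theorem 1 uses the kernel only through the separability property defined in Appendix A, so it applies to any other covariance with that property.

Our exponents are not optimized, and the running time $n^{O(t)}$ is practical only for small $t$. A scheme whose exponent of $n$ does not depend on $\varepsilon$ would be of interest. For the squared exponential kernel, we do not know whether the dependence of $t$ on the noise level in Theorem 4 can be removed. The integrated posterior variance, which is not a log-determinant, also remains to be treated.

## Appendix A. Cuts and pivots

We measure the interaction between two sets of sites by a commutator. Disjoint sets $A,B\subseteq[n]$ form an *$(r,\gamma)$-cut* of $\Sigma$ if there is a diagonal $n\times n$ matrix $X$, equal to 1 on $A$ and to 0 on $B$, such that
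$$[X,\Sigma]=F+G,\qquad\operatorname{rank}F\le r,\qquad|a^\top Gb|\le\gamma\|a\|_\Sigma\|b\|_\Sigma\quad\text{for all }a,b.\tag{2}$$
The other diagonal entries of $X$ are unrestricted.

We call $\Sigma$ *$(C_0,\alpha)$-separable* if every $W\subseteq[n]$ of size $s\ge2$ has a partition into two sets, each of size at most $(1-1/C_0)s$, that form a $(C_0s^{1-\alpha},C_0s^{-\alpha})$-cut.

For $L\subseteq[n]$, the *pivot* of $\Sigma$ at $L$ is
$$N=\begin{pmatrix}\Sigma_L^{-1}&-\Sigma_L^{-1}\Sigma_{L\bar L}\\ \Sigma_{\bar LL}\Sigma_L^{-1}&\Sigma_{\bar L}-\Sigma_{\bar LL}\Sigma_L^{-1}\Sigma_{L\bar L}\end{pmatrix},$$
where $\Sigma_L^{-1}$ means $(\Sigma_L)^{-1}$. Its symmetric part $H=(N+N^\top)/2$ consists of the two diagonal blocks and is positive definite.

Cuts survive pivoting. Put
$$T=\begin{pmatrix}\Sigma_L^{-1}&-\Sigma_L^{-1}\Sigma_{L\bar L}\\0&I\end{pmatrix},\qquad J=\begin{pmatrix}-I&0\\0&I\end{pmatrix}.$$
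For diagonal $X$, block multiplication gives
$$T^\top\Sigma T=H,\qquad JT^\top[X,\Sigma]T=[X,N].$$
Since $JHJ=H$, the decomposition (2) implies
$$[X,N]=F'+G',\qquad\operatorname{rank}F'\le r,\qquad|a^\top G'b|\le\gamma\|a\|_H\|b\|_H .\tag{3}$$

A set $W$ is *balanced* if $|W\cap L|=|W\setminus L|$. For a set function $\varphi$ with $\varphi(\emptyset)=0$ and disjoint sets $A,B$, define
$$c_\varphi(A,B)=\max_{A'\subseteq A,\;B'\subseteq B}\big|\varphi(A'\cup B')-\varphi(A')-\varphi(B')\big| .$$

## Appendix B. Backgrounds

**Lemma 1** (Tucker; see [24]). *If $N$ is the pivot of $\Sigma$ at $L$, then $\det N_W=\det\Sigma_{L\triangle W}/\det\Sigma_L$ for every $W\subseteq[n]$.*

**Lemma 2** ([8]). *The greedy $k$-set $L_0$ for $f$ satisfies $f(O)-f(L_0)\le2\ln(k!)$.*

**Lemma 3** (Mirsky; see [25]). *The ordered singular values of two matrices of the same size satisfy $\sum_i|s_i(M)-s_i(M')|\le\|M-M'\|_*$.*

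**Lemma 4** ([26], [27]). *Maximum independent set is NP-hard on planar graphs of maximum degree three. Such a graph can be drawn in polynomial time in an integer grid of polynomial size, with vertices at grid points and edges along internally disjoint grid paths.*

## Appendix C. Proofs

**Lemma 5.** *If $K$ is Matérn and the sites are distinct, then every matrix (1) is $(C_0,\alpha)$-separable, with $\alpha=1/(3p+2)$ and $C_0=C_0(p,\nu)$.*

*Proof.* We have $[X,\Sigma]=Q[X,K]Q$ and $\|Qa\|_K\le\|a\|_\Sigma$, so it suffices to treat $K$. Let $|W|=s$. Taking for $X$ the indicator of $A$ shows that every partition of $W$ is a $(2s,0)$-cut. We may therefore assume $s>4^p$. Put $D=\lceil s^{1/(3p+1)}\rceil\ge2$.

*Step 1: the partition.* We use the smallest-cube argument of [28]. Take a smallest closed axis-parallel cube containing at least $s/4^p$ sites of $W$. Its side is positive. The concentric cube of twice the side is covered by $3^p$ strictly smaller cubes, so it contains at most $(3/4)^ps$ sites of $W$.

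Translate and rescale so that these two cubes are $[-D,D]^p$ and $[-2D,2D]^p$. This changes only $\kappa$, and our estimates will be uniform in $\kappa$. For some integer $j\in[D,2D-1]$, the shell $\{j<\|x\|_\infty\le j+1\}$ contains at most $s/D$ sites of $W$. Let
$$A=\{i\in W:\|x_i\|_\infty\le j\},\qquad B=W\setminus A .$$
Then $4^{-p}s\le|A|\le(3/4)^ps$.

Let $\chi$ be the indicator of $[-j-\frac12,j+\frac12]^p$ convolved with a fixed smooth probability density supported in $(-\frac12,\frac12)^p$. It equals 1 inside the shell and 0 outside it, and its derivatives of each order are bounded independently of $D$. Let $X=\mathrm{diag}(\chi(x_i))_{i\in[n]}$. We show below that $[X,K]$ has a decomposition (2) with
$$r=O(D^{3p}),\qquad\gamma=O(D^{-1}\ln^pD).\tag{4}$$
Resetting $X$ to zero at the sites of $W$ in the shell adds at most $2s/D$ to the rank. The lemma then follows from the choice of $D$.

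*Step 2: splitting the spectrum.* Let $m=\nu+p/2$. Condition (2) is invariant under scaling, so we may take $\psi(\omega)=(\kappa^2+\|\omega\|^2)^{-m}$. Write $K=K_1+K_2+K_3$, with spectral densities
$$\psi_1=(\kappa^2+D^2+\|\omega\|^2)^{-m},\qquad\psi_2=(\psi-\psi_1)1_{\|\omega\|>D^2},\qquad\psi_3=(\psi-\psi_1)1_{\|\omega\|\le D^2}.$$
Each part satisfies $0\preceq K_l\preceq K$. For $a\in\mathbb R^n$ put $\hat a(\omega)=\sum_ia_ie^{\mathrm i\omega\cdot x_i}$, so that $\|a\|_{K_l}^2=\int|\hat a|^2\psi_l$.

Write $\chi(x)=\int\tilde\chi(\xi)e^{\mathrm i\xi\cdot x}d\xi$. Then
$$\widehat{Xa}(\omega)=\int\tilde\chi(\xi)\,\hat a(\omega+\xi)\,d\xi .$$
Since $\chi$ is a smoothed cube,
$$|\tilde\chi(\xi)|\le C(1+\|\xi\|)^{-m-1-p}\prod_{l=1}^p\min\{D,|\xi_l|^{-1}\},$$
and therefore
$$w:=\int|\tilde\chi(\xi)|(1+\|\xi\|)^{m+1}d\xi\le C\ln^pD .$$

*Step 3: the parts $K_1$ and $K_2$.* The function $(\kappa^2+D^2+\|\omega\|^2)^{1/2}$ is 1-Lipschitz and at least $D$. Hence $(\psi_1(\omega)/\psi_1(\omega+\xi))^{1/2}$ lies in $[z^{-m},z^m]$, where $z=1+\|\xi\|/D$. Consequently
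$$\frac{|\psi_1(\omega)-\psi_1(\omega+\xi)|}{\sqrt{\psi_1(\omega)\psi_1(\omega+\xi)}}\le z^m-z^{-m}\le2mz^m\ln z\le\frac{2m}D(1+\|\xi\|)^{m+1}.$$
A change of variables gives
$$a^\top[X,K_1]b=\iint\tilde\chi(\xi)\,\hat a(\omega+\xi)\,\overline{\hat b(\omega)}\,\big(\psi_1(\omega)-\psi_1(\omega+\xi)\big)\,d\omega\,d\xi .$$
By Cauchy–Schwarz in $\omega$,
$$|a^\top[X,K_1]b|\le\frac{2mw}D\|a\|_K\|b\|_K .$$

The same ratio bound and Minkowski's inequality give $\|Xa\|_{K_1}\le w\|a\|_{K_1}$. For $\|\omega\|>D^2$ we have $\psi/\psi_1\le(1+D^{-2})^m$, so $K_2\preceq CD^{-2}K_1$. Bounding the two terms of the commutator separately yields
$$|a^\top[X,K_2]b|\le CwD^{-2}\|a\|_K\|b\|_K .$$

*Step 4: the part $K_3$.* The support of $\chi$ lies in the ball of radius $\rho=2\sqrt pD$. Put $M=\lceil m\rceil$ and $q=\lceil2e\rho D^2\rceil+M=O(D^3)$. Let $\mathcal V$ be the space of vectors $a$ with $\sum_ia_i\chi(x_i)P(x_i)=0$ for all polynomials $P$ of degree less than $q$. Its codimension is at most $q^p$.

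For $a\in\mathcal V$ we have $\widehat{Xa}(\omega)=\sum_ia_iR_\omega(x_i)$, where
$$R_\omega(x)=\chi(x)\Big(e^{\mathrm i\omega\cdot x}-\sum_{l<q}\frac{(\mathrm i\omega\cdot x)^l}{l!}\Big).$$
Let $\|\omega\|\le D^2$. By Taylor's theorem and $q!\ge(q/e)^q$, every derivative of $R_\omega$ of order at most $M$ is bounded by
$$Cq^M\frac{(\rho\|\omega\|)^q}{q!}\le Cq^M2^{-q}\Big(\frac{\|\omega\|}{D^2}\Big)^q .$$
Write $R_\omega(x)=\int\tilde R_\omega(\xi)e^{\mathrm i\xi\cdot x}d\xi$. Using Cauchy–Schwarz, the bound $1/\psi(\xi)\le(1+\kappa^2)^m(1+\|\xi\|^2)^M$ and Plancherel's theorem, we obtain
$$|\widehat{Xa}(\omega)|^2\le\|a\|_K^2\int\frac{|\tilde R_\omega|^2}{\psi}\le C\|a\|_K^2\,(1+\kappa^2)^mD^pq^{2M}4^{-q}\Big(\frac{\|\omega\|}{D^2}\Big)^{2q}.$$
Now $(1+\kappa^2)^m\psi(\omega)\le\max\{1,\|\omega\|^{-2m}\}\le(D^2/\|\omega\|)^{2q}$. Integrating over $\|\omega\|\le D^2$ gives
$$\|Xa\|_{K_3}^2\le CD^{3p}q^{2M}4^{-q}\|a\|_K^2\le CD^{-2}\|a\|_K^2\qquad(a\in\mathcal V).$$

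Let $\Pi$ be the $K$-orthogonal projection onto $\mathcal V$. Then $|a^\top\Pi^\top XK_3b|\le CD^{-1}\|a\|_K\|b\|_K$ for all $a,b$, and $(I-\Pi)^\top XK_3$ has rank at most $q^p$. The matrix $K_3X$ is handled by transposition. Together with Step 3, this proves (4). ∎

**Lemma 6.** *Let $(A,B)$ be an $(r,\gamma)$-cut of $\Sigma$ with $|A\cup B|=s$. Let $N$ be any pivot of $\Sigma$, let $\delta\ge0$, and put $\varphi(W)=\ln\det(N_W+\delta I)$. Suppose that $N_{A\cup B}+\delta I$ has symmetric part at least $\mu I$ and norm at most $\Lambda\mu$, where $\mu>0$ and $\Lambda\ge e$. Then*
$$c_\varphi(A,B)\le(8r+4\gamma s)\ln\Lambda .$$

*Proof.* The hypotheses pass to subsets of $A$ and $B$, so it suffices to bound the difference for $A$ and $B$ themselves. Let $H_0=\mathrm{diag}(H_A,H_B)+\delta I$, so that $\mu I\preceq H_0\preceq\Lambda\mu I$. Put
$$P=H_0^{-1/2}(N_{A\cup B}+\delta I)H_0^{-1/2},$$
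and let $P_0$ be its block diagonal part with respect to $(A,B)$.

Each of $\|P\|$, $\|P^{-1}\|$ and $\|P_0\|$ is at most $\Lambda$. The symmetric part of $P_0$ is $I$, so $\|P_0^{-1}\|\le1$. Hence $Y=P_0^{-1}P$ has all its singular values in $[\Lambda^{-2},\Lambda]$, and
$$\ln\det Y=\varphi(A\cup B)-\varphi(A)-\varphi(B).$$
If $\gamma\ge1/2$, the bound $|\ln\det Y|\le2s\ln\Lambda$ suffices.

Suppose $\gamma<1/2$. The $(A,B)$ and $(B,A)$ blocks of $[X,N]$ are $N_{AB}$ and $-N_{BA}$. By (3), $P-P_0$ is the sum of a matrix of rank at most $2r$ and a matrix of norm at most $\gamma$. The same is then true of $Y-I=P_0^{-1}(P-P_0)$. So all but at most $4r$ singular values of $Y$ lie in $[1-\gamma,1+\gamma]$, and $|\ln\det Y|\le8r\ln\Lambda+2\gamma s$. ∎

**Lemma 7.** *Let $U$ be balanced with $|U|>2t$, and let $\varphi$ be a function on its subsets with $\varphi(\emptyset)=0$. Let $0<\alpha<1$, $\Theta\ge2$ and $\varphi_0\ge0$. Assume that*

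1. *every $W\subseteq U$ of size $s\ge2$ has a partition $(A,B)$, with both parts of size at most $(1-1/C_0)s$, such that $c_\varphi(A,B)\le c(s):=C_1s^{1-\alpha}\ln(s\Theta)$;*
2. *$\varphi(W)\le\varphi_0$ for every balanced $W\subseteq U$ with $|W|\le2t$.*

*Then $\varphi(U)\le|U|\big(\varphi_0/t+C't^{-\alpha}\ln(t\Theta)\big)$, where $C'$ depends only on $C_0$, $C_1$ and $\alpha$.*

*Proof.* For disjoint sets $A,B_1,B_2$, the triangle inequality gives
$$c_\varphi(A\cup B_1,B_2)\le2c_\varphi(A,B_1\cup B_2)+c_\varphi(B_1,B_2).\tag{5}$$
To see this, split off the part in $A$, split the remainder, and rejoin the parts in $A$ and $B_1$.

Order a set $W$ of size $s$ recursively, by placing $A$ before $B$ and ordering each in the same way. Apply (5), or its mirror image, down the recursion. It follows that every division of $W$ into a prefix and a suffix has $c_\varphi$ at most
$$2c(s)\sum_{i\ge0}(1-1/C_0)^{i(1-\alpha)}=:C_2c(s).$$

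Now let $W$ be balanced, with $s=2u$ and $u>t$. Consider the $2u$ cyclic windows of length $2\lfloor u/2\rfloor$ in this order. The imbalance of a window is its number of elements in $L$ minus its number outside $L$. These imbalances are even, change by at most 2 from one window to the next, and sum to zero. So some window is balanced.

That window or its complement is an interval $W_2$, lying between a prefix $W_1$ and a suffix $W_3$. Both $W_2$ and $W_1\cup W_3$ are balanced. Three applications of the prefix bound give
$$\varphi(W)\le\varphi(W_1)+\varphi(W_2)+\varphi(W_3)+2C_2c(s)\le\varphi(W_2)+\varphi(W_1\cup W_3)+3C_2c(s).$$

Starting from $U$, split in this way until every set has size at most $2t$. The final sets have size at least $t$, so they contribute at most $|U|\varphi_0/t$.

Charge the error of each split equally to the elements of the set being split. An element is charged $3C_1C_2s^{-\alpha}\ln(s\Theta)$ for a sequence of sizes $s>2t$, in which consecutive sizes have ratio at least $3/2$. These charges sum to at most $C't^{-\alpha}\ln(t\Theta)$. ∎

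The next lemma is a version of the standard first-order analysis of single exchanges [13].

**Lemma 8.** *Let $f/2$ be the information gain for any kernel, and let $L$ be $(t,\zeta)$-stable. If $\theta:=f(L)/k\le1/2$, then $f(O)-f(L)\le4k\zeta+2\theta f(L)$.*

*Proof.* Write $\Sigma-I$ as the Gram matrix of vectors $v_1,\dots,v_n$. Then $f(S)=\ln\det\Gamma(S)$, where $\Gamma(S)=I+\sum_{i\in S}v_iv_i^\top$. Put $\ell_i=v_i^\top\Gamma(L)^{-1}v_i$. Since
$$\sum_{i\in L}\ell_i=\operatorname{tr}(I-\Gamma(L)^{-1})\le f(L),$$
the smallest value $\ell=\ell_{i_0}$ over $L$ is at most $\theta$.

For $j\notin L$, submodularity and stability give
$$\ln(1+\ell_j)=f(L+j)-f(L)\le f(L-i_0+j)-f(L-i_0)\le\zeta-\ln(1-\ell).$$
Hence $\ell_j-\ell\le(e^\zeta-1+\ell^2)/(1-\ell)\le4\zeta+2\theta^2$. By concavity of the log-determinant,
$$f(O)-f(L)\le\sum_{j\in O\setminus L}\ell_j-\sum_{i\in L\setminus O}\ell_i\le k(4\zeta+2\theta^2).\qquad∎$$

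In the proofs of Theorems 1 and 3 we assume that the sites are distinct. This loses nothing. For any $\zeta'\in(\zeta,1)$, a $(t,\zeta)$-stable set remains $(t,\zeta')$-stable under small perturbations of the sites, and the bounds pass to the limit.

***Proof of Theorem 1.*** Let $U=L\triangle O$. If $|U|\le2t$, stability gives the result, so assume $|U|>2t$. Let $N$ be the pivot of $\Sigma$ at $L$. By Lemma 1 and stability,
$$\det N_W\le e\quad\text{for all balanced }W\text{ with }|W|\le2t.\tag{6}$$

We first bound the entries of $N$. Multiplying $\Sigma$ by a positive constant preserves the form (1) and all differences of $f$ between $k$-sets. We may therefore assume $\max_{j\notin L}N_{jj}=1$. For $i\in L$ and $j\notin L$, inequality (6) reads
$$N_{ii}N_{jj}+N_{ij}^2\le e .$$
Thus $N_{ii}\le e$ and $|N_{ij}|=|N_{ji}|\le\sqrt e$. The two diagonal blocks of $N$ are positive definite, so all entries of $N$ are at most 3 in absolute value.

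Next we bound the unbalanced minors. Suppose one of $A,B$ lies in $L$ and the other in $\bar L$, with $|B|=|A|+b\le t$ and $b\ge0$. Since $N_{BA}=-N_{AB}^\top$,
$$\det N_{A\cup B}=\det N_A\,\det Y,\qquad Y=N_B+N_{AB}^\top N_A^{-1}N_{AB}\succ0 .$$
The matrix $Y-N_B$ has rank at most $|A|$, so the $b$ smallest eigenvalues of $Y$ are at most $\|N_B\|\le3t$. The product of the other $|A|$ eigenvalues is at most the sum of the principal minors of $Y$ of order $|A|$. There are at most $t^b$ of these minors, and $\det N_A\det Y_{B'}=\det N_{A\cup B'}$ for $B'\subseteq B$. By (6),
$$\det N_{A\cup B}\le e\,(3t^2)^b.\tag{7}$$

Now put $\delta=1/(3t^3)$ and $\varphi(W)=\ln\det(N_W+\delta I)$. We use the expansion
$$\det(N_W+\delta I)=\sum_{S\subseteq W}\delta^{|W\setminus S|}\det N_S .$$
All its terms are positive, so $\varphi(U)\ge\ln\det N_U=f(O)-f(L)$.

If $W$ is balanced and $|W|\le2t$, a subset $S$ has imbalance at most $|W\setminus S|$ in absolute value. By (7),
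$$e^{\varphi(W)}\le e\sum_{S\subseteq W}(3t^2\delta)^{|W\setminus S|}\le e\,(1+1/t)^{2t}\le e^3 .$$
So the second assumption of Lemma 7 holds with $\varphi_0=3$.

For $|W|=s$, the matrix $N_W+\delta I$ has symmetric part at least $\delta I$ and norm at most $3s+\delta\le10st^3\delta$. Lemmas 5 and 6 give the first assumption of Lemma 7 with $C_1=12C_0$ and $\Theta=10t^3$. Since $|U|\le2k$, we conclude that $\varphi(U)\le Ckt^{-\alpha}\ln t$. ∎

***Proof of Corollary 1.*** A choice $t=O(\varepsilon^{-(3p+3)})$ ensures $Ct^{-\alpha}\ln t\le\varepsilon/2$, so Theorem 1 gives a gap of at most $\varepsilon k$. Each exchange increases $f$ by more than $\zeta$, and Lemma 2 bounds the total increase. ∎

***Proof of Theorem 2.*** Choose $t=O(\varepsilon^{-(6p+5)})$ so that $Ct^{-\alpha}\ln t\le\varepsilon^2/8$. Theorem 1 gives
$$f(O)-f(L)\le k\zeta+\varepsilon^2k/8.\tag{8}$$
By monotonicity $f_1\le f(O)$, so $k\zeta\le\varepsilon f(O)/8$.

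If $f(L)\ge\varepsilon k/4$, then (8) bounds the gap by $\varepsilon f(O)/8+\varepsilon f(L)/2$. Otherwise Lemma 8 bounds it by $\varepsilon f(O)/2+\varepsilon f(L)/2$. In both cases the gap is at most $\varepsilon f(O)$.

By Lemma 2 and subadditivity, the total increase of $f$ during the exchanges is at most $\min\{2k\ln k,\,kf_1\}$. Dividing by $\zeta$ bounds their number. ∎

***Proof of Theorem 3.*** Here $\Sigma\succeq I$ and $\Sigma_{ii}\le1+\lambda$. Every Schur complement of $\Sigma$ is at least $I$, so $0\le g(S)\le f(S)\le k\ln(1+\lambda)$ for every $k$-set $S$. This bounds the number of exchanges.

As before, assume that $U=L\triangle O$ has more than $2t$ elements. Let $N$ and $N'$ be the pivots of $\Sigma$ at $L$ and at $\bar L$. By Lemma 1,
$$\varphi(W):=g(L\triangle W)-g(L)=\ln\det N_W+\ln\det N'_W .$$

The entries of the two diagonal blocks of $N$ are at most $1+\lambda$ in absolute value. A column $z=\Sigma_L^{-1}\Sigma_{Lj}$ of the off-diagonal block satisfies $\|z\|^2\le z^\top\Sigma_Lz\le\Sigma_{jj}$. Hence $\|N_W\|\le s(1+\lambda)$ when $|W|=s$.

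For $A\subseteq L$ with $|A|\le s$,
$$(\Sigma_L^{-1})_A\succeq\Sigma_A^{-1}\succeq\frac I{s(1+\lambda)},$$
and the other diagonal block of $N$ is at least $I$. The same bounds hold for $N'$.

Lemma 6 therefore applies to both pivots, with $\delta=0$, $\Lambda=s^2(1+\lambda)^2$ and the same cut from Lemma 5. The result follows from Lemma 7 with $\Theta=2(1+\lambda)$ and $\varphi_0=\zeta$, since $|U|/t\le k$. ∎

***Proof of Theorem 4.*** Let $U=L\cup O$ and restrict $\Sigma$ to $U$. For a partition of $U$ into blocks $U_j$, put
$$\mathcal I_j=f(U_j)+f(U\setminus U_j)-f(U)=\ln\det\Sigma_{U_j}+\ln\det(\Sigma^{-1})_{U_j}.$$
We first find a partition with $|U_j|\le s$ and $\sum_j\mathcal I_j\le\varepsilon^2k/16$, where $s$ depends only on the kernel, $\lambda$ and $\varepsilon$.

*Step 1: the blocks.* A suitably normalized Fourier transform of $\sqrt\psi$ is a real unit vector $h\in L^2(\mathbb R^p)$ with $K_{il}=\langle h(\cdot-x_i),h(\cdot-x_l)\rangle$. Thus $\Sigma=I+\Phi\Phi^\top$, where row $i$ of $\Phi$ is $h(\cdot-x_i)/\sigma_i$ and has norm at most $\sqrt\lambda$.

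Fix $\eta\in(0,1)$. Choose $R$ so that $h$ has norm at most $\eta$ outside $[-R,R]^p$. Choose $a>0$ so that $\|h(\cdot-x)-h\|\le\eta$ whenever $\|x\|_\infty\le a$.

Tile $\mathbb R^p$ with boxes of side $2pR/\eta$. By averaging over shifts, we may assume that at most $\eta|U|$ sites lie within distance $R$ of the boundary of their box. Each box is a union of $n_0=\lceil2pR/(\eta a)\rceil^p$ cells of side at most $a$. Put $s=2\lceil n_0/\eta^2\rceil$.

Call a box *light* if it contains at most $s$ elements of $U$, and let these elements form one block. Divide the elements in every other box into blocks of size between $s/2$ and $s$.

*Step 2: a block diagonal model.* Define $\Phi_0$ as follows. For a site in a light box, restrict its row of $\Phi$ to that box. For every other site, take the zero row. Then $\Sigma_0=I+\Phi_0\Phi_0^\top$ is block diagonal. Let $\Phi_1=\Phi-\Phi_0$, and let $\Phi_{1,j}$ consist of its rows in $U_j$.

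In a light box, a row of $\Phi_1$ has norm at most $\eta\sqrt\lambda$, except near the boundary, where its norm is at most $\sqrt\lambda$. For any other block, moving each site to the center of its cell changes each row by at most $\eta\sqrt\lambda$ and leaves a matrix of rank at most $n_0$. For such a block,
$$\|\Phi_{1,j}\|_*\le\eta\sqrt\lambda\,|U_j|+\sqrt{n_0\lambda|U_j|}\le2\eta\sqrt\lambda\,|U_j| .$$
Altogether,
$$\|\Phi_1\|_*\le\sum_j\|\Phi_{1,j}\|_*\le\Delta:=3\eta\sqrt\lambda\,|U| .$$

The function $\ln(1+z^2)$ is 1-Lipschitz, so Lemma 3 gives
$$\sum_j\ln\det\Sigma_{U_j}\le\ln\det\Sigma_0+\Delta .$$
Moreover,
$$\Sigma_0^{-1}-\Sigma^{-1}=\Sigma^{-1}(\Phi\Phi_1^\top+\Phi_1\Phi_0^\top)\Sigma_0^{-1}.$$
This matrix has nuclear norm at most $\Delta$, because $\|\Sigma^{-1}\Phi\|$ and $\|\Sigma_0^{-1}\Phi_0\|$ are at most $1/2$.

Let $Y=\Sigma_0^{-1}+\sqrt\eta\,I$, which is block diagonal. Concavity of the log-determinant, applied in each block, gives
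$$\sum_j\ln\det(\Sigma^{-1})_{U_j}\le\ln\det Y+\operatorname{tr}\big(Y^{-1}(\Sigma^{-1}-Y)\big)\le-\ln\det\Sigma_0+\sqrt\eta\,(1+\lambda)|U|+\frac{\Delta}{\sqrt\eta}.$$
Adding the two estimates,
$$\sum_j\mathcal I_j\le2k\sqrt\eta\,(1+\lambda+6\sqrt\lambda).$$
We fix $\eta$ so that the right side is at most $\varepsilon^2k/16$, and take $t=s^2$.

*Step 3: the exchanges.* Mutual information is monotone, so
$$0\le f(S)+f(S')-f(S\cup S')\le\mathcal I_j\qquad\text{for }S\subseteq U_j,\ S'\subseteq U\setminus U_j .$$
Put $d_j=f(O\cap U_j)-f(L\cap U_j)$. Whatever is selected in the other blocks, replacing $L\cap U_j$ by $O\cap U_j$ changes $f$ by an amount within $\mathcal I_j$ of $d_j$. In particular,
$$f(O)-f(L)\le\sum_j(d_j+\mathcal I_j).$$

The integers $b_j=|O\cap U_j|-|L\cap U_j|$ lie in $[-s,s]$ and sum to zero. They can be divided into zero-sum groups of at most $2s$ terms. To see this, put each zero in its own group, and order the other terms so that all partial sums lie in $(-s,s]$. If there are more than $2s$ terms, two of the first $2s+1$ partial sums agree. Remove the terms between them and repeat.

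Switching all the blocks of one group exchanges at most $s^2=t$ sensors, and at most $k$ groups give a nonempty exchange. Stability therefore implies $\sum_j(d_j-\mathcal I_j)\le k\zeta$. Hence
$$f(O)-f(L)\le k\zeta+2\sum_j\mathcal I_j\le k\zeta+\varepsilon^2k/8 .$$
This is (8), and the rest of the proof of Theorem 2 applies unchanged. ∎

***Proof of Theorem 5.*** We adapt the standard reduction for unit disk graphs [29]. Take a grid drawing from Lemma 4, magnify it by 20, and place a site at every integer point of the drawing. On each edge, choose one magnified unit segment, and replace the nine unit steps between its positions 5 and 14 by ten steps of length $0.9$.

Every edge is now subdivided by an even number of sites. Adjacent sites are at distance at most 1, and all other pairs are at distance at least $\sqrt2$. Subdividing an edge twice increases the independence number by exactly one. It is therefore NP-hard to decide whether there are $k$ pairwise nonadjacent sites.

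Let $\rho(d)$ be the Matérn correlation at distance $d$. It is positive and decreasing, and $\ln\rho(d)=-(1+o(1))\kappa d$ as $\kappa d\to\infty$. Take $\kappa=\lceil10\ln n\rceil$. Since $\Sigma=I+K$,
$$f(S)=k\ln2+\ln\det(I+G),\qquad G=(K_S-I)/2,\qquad\operatorname{tr}G=0 .$$

If $S$ has no adjacent pair, then $\|G\|_F\le n\rho(\sqrt2)/2$. For large $n$, the inequality $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ gives
$$f(S)\ge k\ln2-n^{-26}.$$
If $S$ has an adjacent pair, Fischer's determinant inequality gives
$$f(S)\le k\ln2+\ln\big(1-\rho(1)^2/4\big)=k\ln2-n^{-20+o(1)}.$$

Since $f(O)\le n$, an algorithm run with $\varepsilon=n^{-22}$ must return $k$ pairwise nonadjacent sites whenever they exist. The gap is inverse polynomial and $\Sigma\succeq I$, so it persists when the entries of $K$ are rounded to $O(\ln n)$ bits. ∎
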